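# A Scalar Proof of High-Dimensional Consistency of AIC-Type and $C_p$-Type Criteria in Multivariate Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujikoshi, Sakurai and Yanagihara (2012) gave conditions under which AIC, $C_p$ and four modifications select the true multivariate linear regression model with probability tending to one. In their setting the errors are normal, the number of explanatory variables is fixed, the dimension $p$ and the sample size $n$ satisfy $p/n\to c\in(0,1)$, and the noncentrality matrices divided by $n$ converge. Their proof rests on a reduction to two independent Wishart matrices. In this paper we give a self-contained proof which uses no Wishart theory. For each candidate model, all six criteria are governed by one symmetric matrix of fixed order. Each quadratic form in this matrix is a ratio of two chi-square variables, so its limit follows from Chebyshev's inequality. The same argument allows the convergence assumption to be dropped if the conditions are stated with lower limits.

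*AMS 2000 subject classification:* primary 62H12; secondary 62J05

*Key Words and Phrases:* AIC, $C_p$, Consistency, High-dimensional framework, Polarization, Variable selection.

## 1. Introduction

Let $\mathbf Y$ be an $n\times p$ matrix of responses and $\mathbf X$ a nonrandom $n\times k$ matrix of explanatory variables, where $\operatorname{rank}\mathbf X=k$ and $n-k-p-1>0$. For a subset $j$ of $\omega=\{1,\dots,k\}$ with $k_j$ elements, let $\mathbf X_j$ collect the corresponding columns of $\mathbf X$. Let $\mathbf P_j$ be the orthogonal projection onto their span. The candidate model $j$ is the regression of $\mathbf Y$ on $\mathbf X_j$. The data are generated by one subset $j_0$, of size $k_0$:

$$
\mathbf Y\sim \mathrm N_{n\times p}(\mathbf X_{j_0}\boldsymbol\Theta_0,\ \boldsymbol\Sigma_0\otimes\mathbf I_n). \tag{1.1}
$$

Thus the rows of $\mathbf Y$ are independent and normal, with a common positive definite covariance matrix $\boldsymbol\Sigma_0$.

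Writing $n\hat{\boldsymbol\Sigma}_j=\mathbf Y'(\mathbf I_n-\mathbf P_j)\mathbf Y$, the criteria of Akaike (1973) and Mallows (1973) are

$$
\mathrm{AIC}(j)=n\log|\hat{\boldsymbol\Sigma}_j|+np(\log2\pi+1)+p(2k_j+p+1), \tag{1.2}
$$

$$
\mathrm C_p(j)=(n-k)\operatorname{tr}\hat{\boldsymbol\Sigma}_\omega^{-1}\hat{\boldsymbol\Sigma}_j+2pk_j. \tag{1.3}
$$

When $p$ is fixed, these criteria are in general inconsistent. Yanagihara, Wakaki and Fujikoshi (2015) found that AIC can be consistent when $p$ grows with $n$ and the noncentrality matrices have order $np$. Fujikoshi, Sakurai and Yanagihara (2012), hereafter FSY, treated noncentrality matrices of order $n$, with $k$ fixed and $p/n\to c\in(0,1)$; see also their 2014 paper. Their main consistency result, Theorem 4.1, gives explicit thresholds for AIC, CAIC, MAIC and HAIC. Their Theorem 5.1 is its counterpart for $\mathrm C_p$ and $\mathrm{MC}_p$. Yanagihara (2015) later considered nonnormal errors, and Bai, Fujikoshi and Hu (2018) used random matrix theory to let $k$ grow in proportion to $n$.

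For the theorems of FSY, the shortest earlier proof known to us is the original one. It quotes a lemma, essentially due to Wakaki, Fujikoshi and Ulyanov (2014), which replaces the hypothesis and error matrices $\mathbf Z'\mathbf Z$ and $\mathbf S$ by

$$
\mathbf B=\mathbf Z\mathbf Z',\qquad \mathbf W=\mathbf B^{1/2}(\mathbf Z\mathbf S^{-1}\mathbf Z')^{-1}\mathbf B^{1/2}.
$$

The lemma says that, after standardization, these are independent noncentral and central Wishart matrices. Behind it lies the distribution theory of partitioned and inverted Wishart matrices (Muirhead, 1982, Section 3.2).

In this paper we show that this step can be avoided. Consistency depends only on constant limits in probability, so no joint distribution is needed. Moreover, the limit of a symmetric matrix of fixed order can be found one quadratic form at a time. It is therefore enough to know that the residual sum of squares of a *univariate* normal regression is chi-square. The matrices $\mathbf B$ and $\mathbf W$, their distributions and their independence all drop out. The corrections in MAIC and HAIC are handled by deterministic bounds.

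The scalar fact we use, Lemma A.1, is classical, and we include its short proof. It is the main step in deriving the distribution of Hotelling's $T^2$ (Wijsman, 1957; Muirhead, 1982, Section 3.2), and corresponds to the one-dimensional case of the lemma above. Single quadratic forms of this kind also underlie the methods which delete one variable at a time (Oda and Yanagihara, 2020; Bai, Choi, Fujikoshi and Hu, 2023). Our contribution is the observation that, by polarization, this case already gives the full theorems, including the determinant criteria and noncentrality matrices of any rank.

Sections 2 and 3 give the definitions and an algebraic reduction. Sections 4 and 5 state the theorems with the numbering of FSY. In Theorem 5.1 we make explicit a nondegeneracy condition which cannot be omitted. Section 6 removes the convergence assumption, and the proofs are in the Appendix. The results of FSY on the bias of HAIC are neither used nor reproved.

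## 2. Modified Criteria

Put $r_j=k-k_j$, $m=n-k$, and

$$
\mathbf R_j=\hat{\boldsymbol\Sigma}_\omega\hat{\boldsymbol\Sigma}_j^{-1},\qquad \mathbf L_j=(1+r_j/m)\mathbf R_j.
$$

The criteria CAIC (Bedrick and Tsai, 1994), MAIC (Fujikoshi and Satoh, 1997) and HAIC (FSY) can be written as

$$
\mathrm{CAIC}(j)=n\log|\hat{\boldsymbol\Sigma}_j|+np(\log2\pi+1)+\frac{np(2k_j+p+1)}{n-k_j-p-1}, \tag{2.1}
$$

$$
\mathrm{MAIC}(j)=\mathrm{CAIC}(j)+2k_j\operatorname{tr}(\mathbf L_j-\mathbf I_p)-\{\operatorname{tr}(\mathbf L_j-\mathbf I_p)\}^2-\operatorname{tr}(\mathbf L_j-\mathbf I_p)^2, \tag{2.2}
$$

$$
\mathrm{HAIC}(j)=\mathrm{CAIC}(j)+\frac{n}{n-k_j-p-1}\left\{2(k+1)\frac{\tilde\xi_1}{a_1}-\frac{\tilde\xi_2}{a_2}-r_j(2k_j+r_j+1)\right\}, \tag{2.3}
$$

where

$$
\tilde\xi_1=\operatorname{tr}\mathbf R_j-(p-r_j),\qquad
\tilde\xi_2=\tilde\xi_1^{\,2}+\operatorname{tr}\mathbf R_j^2-(p-r_j),
$$

$$
a_1=\frac{m-p}{m},\qquad
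a_2=\frac{a_1[\{m^2-(p-1)m-2\}(r_j+1)+p]}{(r_j+1)(m-1)(m+2)}.
$$

The modified $\mathrm C_p$ of Fujikoshi and Satoh (1997) is

$$
\mathrm{MC}_p(j)=(n-k-p-1)\operatorname{tr}\hat{\boldsymbol\Sigma}_\omega^{-1}\hat{\boldsymbol\Sigma}_j+2pk_j+p(p+1). \tag{2.4}
$$

## 3. Reduction to a Matrix of Fixed Order

Choose an $n\times r_j$ matrix $\mathbf U_j$ with orthonormal columns such that $\mathbf U_j\mathbf U_j'=\mathbf P_\omega-\mathbf P_j$, and define

$$
\boldsymbol\Gamma_j=\mathbf U_j'\mathbf X_{j_0}\boldsymbol\Theta_0\boldsymbol\Sigma_0^{-1/2},\qquad
\boldsymbol\Delta_j=\frac1n\boldsymbol\Gamma_j\boldsymbol\Gamma_j'. \tag{3.1}
$$

Then $\boldsymbol\Gamma_j'\boldsymbol\Gamma_j$ is the standardized noncentrality matrix of FSY. Any other $r_j\times p$ factor of that matrix differs from $\boldsymbol\Gamma_j$ by an orthogonal matrix on the left, which can be absorbed in $\mathbf U_j$. If $j\supseteq j_0$, then $\boldsymbol\Delta_j=\mathbf O$.

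For the data, put

$$
\mathbf S=n\hat{\boldsymbol\Sigma}_\omega,\qquad \mathbf Z_j=\mathbf U_j'\mathbf Y,\qquad
\mathbf K_j=\mathbf Z_j\mathbf S^{-1}\mathbf Z_j'. \tag{3.2}
$$

The matrix $\mathbf K_j$ is symmetric and nonnegative definite, of order $r_j$. Since $n\hat{\boldsymbol\Sigma}_j=\mathbf S+\mathbf Z_j'\mathbf Z_j$, we have $\hat{\boldsymbol\Sigma}_\omega^{-1}\hat{\boldsymbol\Sigma}_j=\mathbf I_p+\mathbf S^{-1}\mathbf Z_j'\mathbf Z_j$. The matrices $\mathbf S^{-1}\mathbf Z_j'\mathbf Z_j$ and $\mathbf K_j$ have the same nonzero eigenvalues. As $p$ will tend to infinity, we may assume $p\ge k$, and then

$$
\text{the eigenvalues of }\hat{\boldsymbol\Sigma}_\omega^{-1}\hat{\boldsymbol\Sigma}_j\text{ are those of }\mathbf I_{r_j}+\mathbf K_j\text{ together with }p-r_j\text{ ones.} \tag{3.3}
$$

In particular,

$$
|\hat{\boldsymbol\Sigma}_j|=|\hat{\boldsymbol\Sigma}_\omega|\,|\mathbf I_{r_j}+\mathbf K_j|,\qquad
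\operatorname{tr}\hat{\boldsymbol\Sigma}_\omega^{-1}\hat{\boldsymbol\Sigma}_j=p+\operatorname{tr}\mathbf K_j. \tag{3.4}
$$

For $j=\omega$, an empty matrix is given determinant $1$ and trace $0$.

## 4. Consistency of the AIC-Type Criteria

Let $\mathcal F$ be the family of candidate subsets, and let $\mathcal F_-=\{j\in\mathcal F: j\not\supseteq j_0\}$ be the underspecified ones. We keep $k$, $j_0$ and $\mathcal F$ fixed, while $\mathbf X$, $\boldsymbol\Theta_0$ and $\boldsymbol\Sigma_0$ may vary with $n$ and $p$. A criterion is called *consistent* if, with probability tending to one, $j_0$ is its unique minimizer over $\mathcal F$. The assumptions are those of FSY.

**A1** (True model): $j_0\in\mathcal F$.

**A2** (Framework): $n,p\to\infty$ and $p/n\to c\in(0,1)$.

**A3** (Noncentrality): for each $j\in\mathcal F_-$, $\boldsymbol\Delta_j$ converges to a finite matrix $\boldsymbol\Delta_j^*$.

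For $j\supseteq j_0$ we put $\boldsymbol\Delta_j^*=\mathbf O$.

**Theorem 4.1** (FSY). *Assume (1.1) and A1–A3.*

(1) *Let $c_{\mathrm a}\approx0.797$ be the root of $2c+\log(1-c)=0$ in $(0,1)$. Then AIC is consistent if $c<c_{\mathrm a}$ and the following holds.*

**A4:** *For every $j\in\mathcal F_-$ with $k_j\le k_0$,*

$$
\log|\mathbf I_{r_j}+\boldsymbol\Delta_j^*|>(k_0-k_j)\{2c+\log(1-c)\}.
$$

(2) *CAIC, MAIC and HAIC are consistent if the following holds.*

**A5:** *For every $j\in\mathcal F_-$ with $k_j\le k_0$,*

$$
\log|\mathbf I_{r_j}+\boldsymbol\Delta_j^*|>(k_0-k_j)\left\{\frac{c}{1-c}+\frac{c}{(1-c)^2}+\log(1-c)\right\}.
$$

## 5. Consistency of the $C_p$-Type Criteria

For $\mathrm C_p$ and $\mathrm{MC}_p$, the trace takes the place of the log-determinant.

**Theorem 5.1** (FSY). *Assume (1.1) and A1–A3.*

(1) *$\mathrm C_p$ is consistent if $c<1/2$ and the following holds.*

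**A6:** *For every $j\in\mathcal F_-$ with $k_j\le k_0$, $\ \operatorname{tr}\boldsymbol\Delta_j^*>(k_0-k_j)c(1-2c)$.*

(2) *$\mathrm{MC}_p$ is consistent if the following holds.*

**A7:** *For every $j\in\mathcal F_-$ with $k_j\le k_0$, $\ \operatorname{tr}\boldsymbol\Delta_j^*>(k_0-k_j)c$.*

FSY write A6 and A7 only for $k_j<k_0$. For $k_j=k_0$ the conditions merely say that $\boldsymbol\Delta_j^*\ne\mathbf O$. This is automatic if their assumption that $\boldsymbol\Gamma_j\boldsymbol\Gamma_j'$ has order $n$ is read as exact order.

If it is read only as an upper bound, the case $k_j=k_0$ cannot be omitted. To see this, take

$$
k=2,\quad \mathbf X'\mathbf X=n\mathbf I_2,\quad \mathcal F=\{\{1\},\{2\}\},\quad j_0=\{1\},\quad \boldsymbol\Sigma_0=\mathbf I_p,\quad \boldsymbol\Theta_0=(n^{-1},0,\dots,0).
$$

No candidate has $k_j<k_0$, and A3 holds with limit zero. The mean of $\mathbf Y$ has squared norm $1/n$, so the total variation distance between the law of $\mathbf Y$ and the law with mean zero tends to $0$. Under the latter law, the two candidates are symmetric and tie with probability zero. Hence each of $\mathrm C_p$ and $\mathrm{MC}_p$ selects $j_0$ with limiting probability $1/2$.

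## 6. Noncentrality Matrices of Arbitrary Order

Chebyshev's inequality controls the relative error of a chi-square variable whatever its noncentrality. This gives the following supplement, which is not needed for the two theorems above.

**Theorem 6.1.** *Assume (1.1), A1 and A2. Theorems 4.1 and 5.1 remain true without A3 if the left sides of A4 and A5 are replaced by $\liminf\log|\mathbf I_{r_j}+\boldsymbol\Delta_j|$, and those of A6 and A7 by $\liminf\operatorname{tr}\boldsymbol\Delta_j$. The value $+\infty$ is allowed.*

For these criteria and $c\in(0,1)$, one argument therefore covers both the order $n$ of FSY and the order $np$ of Yanagihara, Wakaki and Fujikoshi (2015).

## Appendix

## A. Two Preliminary Lemmas

**Lemma A.1.** *Let $\mathbf G$ be an $m\times p$ matrix of independent $\mathrm N(0,1)$ variables, with $m\ge p$. Let $\boldsymbol z$ be a random $p$-vector which is independent of $\mathbf G$ and almost surely nonzero. Then*

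$$
w=\frac{\|\boldsymbol z\|^2}{\boldsymbol z'(\mathbf G'\mathbf G)^{-1}\boldsymbol z}\sim\chi^2_{m-p+1}.
$$

*Proof.* Condition on $\boldsymbol z$. Replacing $(\mathbf G,\boldsymbol z)$ by $(\mathbf G\mathbf H,\mathbf H'\boldsymbol z)$ with $\mathbf H$ orthogonal changes neither $w$ nor the law of $\mathbf G$. So we may take $\boldsymbol z$ along the first coordinate axis. Let $\boldsymbol g$ be the first column of $\mathbf G$, and $\mathbf P$ the projection onto the span of the other columns. The formula for the inverse of a partitioned matrix gives

$$
w=1/[(\mathbf G'\mathbf G)^{-1}]_{11}=\boldsymbol g'(\mathbf I_m-\mathbf P)\boldsymbol g.
$$

The projection $\mathbf I_m-\mathbf P$ is independent of $\boldsymbol g$ and almost surely has rank $m-p+1$. Hence $w\sim\chi^2_{m-p+1}$, whatever the value of $\boldsymbol z$. $\square$

**Lemma A.2.** *Under (1.1), A2 and A3, for every $j\in\mathcal F$,*

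$$
\mathbf K_j\xrightarrow{p}\frac{c\mathbf I_{r_j}+\boldsymbol\Delta_j^*}{1-c},
\qquad\text{that is,}\qquad
\mathbf I_{r_j}+\mathbf K_j\xrightarrow{p}\frac{\mathbf I_{r_j}+\boldsymbol\Delta_j^*}{1-c}.
$$

*Proof.* Replace $\mathbf Y$ by $\mathbf Y\boldsymbol\Sigma_0^{-1/2}$, which leaves $\mathbf K_j$ unchanged. The entries of $\mathbf Y$ are now independent with variance one, and $\mathbf Z_j$ has mean $\boldsymbol\Gamma_j$.

Let the $m$ columns of $\mathbf V$ be an orthonormal basis of the range of $\mathbf I_n-\mathbf P_\omega$. Put $\mathbf G=\mathbf V'\mathbf Y$, so that $\mathbf S=\mathbf G'\mathbf G$. Since $(\mathbf U_j,\mathbf V)$ has orthonormal columns and $\mathbf V'\mathbf X=\mathbf O$, the matrix $\mathbf G$ has independent $\mathrm N(0,1)$ entries and is independent of $\mathbf Z_j$.

Fix a unit vector $\boldsymbol a\in\mathbb R^{r_j}$, and put $\boldsymbol z=\mathbf Z_j'\boldsymbol a\sim\mathrm N_p(\boldsymbol\Gamma_j'\boldsymbol a,\mathbf I_p)$. By Lemma A.1,

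$$
\boldsymbol a'\mathbf K_j\boldsymbol a=\frac{\|\boldsymbol z\|^2}{w},\qquad w\sim\chi^2_{n-k-p+1}. \tag{A.1}
$$

The denominator has mean $n-k-p+1$ and variance twice that. For the numerator,

$$
\mathrm E\|\boldsymbol z\|^2=p+n\boldsymbol a'\boldsymbol\Delta_j\boldsymbol a,\qquad
\operatorname{Var}\|\boldsymbol z\|^2=2p+4n\boldsymbol a'\boldsymbol\Delta_j\boldsymbol a. \tag{A.2}
$$

Both variances are $\mathrm O(n)$. Applying Chebyshev's inequality to $\|\boldsymbol z\|^2/n$ and to $w/n$, we obtain

$$
\boldsymbol a'\mathbf K_j\boldsymbol a\xrightarrow{p}\frac{\boldsymbol a'(c\mathbf I_{r_j}+\boldsymbol\Delta_j^*)\boldsymbol a}{1-c}.
$$

By homogeneity this holds for every fixed $\boldsymbol a$. Each entry of $\mathbf K_j$ then converges as claimed, by the polarization identity

$$
4\boldsymbol a'\mathbf K_j\boldsymbol b=(\boldsymbol a+\boldsymbol b)'\mathbf K_j(\boldsymbol a+\boldsymbol b)-(\boldsymbol a-\boldsymbol b)'\mathbf K_j(\boldsymbol a-\boldsymbol b).\qquad\square
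$$

## B. Proofs of the Theorems

For each criterion $T$ we shall find that

$$
\frac1n\{T(j)-T(j_0)\}\xrightarrow{p}s_j+(k_j-k_0)\gamma,\qquad s_j\ge0,\quad\gamma>0. \tag{B.1}
$$

This limit is positive when $k_j>k_0$. If $k_j\le k_0$ and $j\ne j_0$, then $j\in\mathcal F_-$, and positivity will be exactly the relevant one of A4–A7. Since $\mathcal F$ is finite, consistency follows. It remains to identify $s_j$ and $\gamma$.

### B.1. Proof of Theorem 4.1

By (3.4), Lemma A.2 and $r_{j_0}-r_j=k_j-k_0$,

$$
\log|\hat{\boldsymbol\Sigma}_j|-\log|\hat{\boldsymbol\Sigma}_{j_0}|\xrightarrow{p}s_j+(k_j-k_0)\log(1-c),
\qquad s_j=\log|\mathbf I_{r_j}+\boldsymbol\Delta_j^*|\ge0.
$$

*AIC.* The difference of the penalties, divided by $n$, tends to $2c(k_j-k_0)$. Thus $\gamma=2c+\log(1-c)$. This function is strictly concave and vanishes at $0$ and $c_{\mathrm a}$, so it is positive between them. This proves (1).

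*CAIC.* The difference of the penalties in (2.1), divided by $n$, is (cf. Kono and Kubokawa, 2022)

$$
\frac{(k_j-k_0)\,p\,(2n-p-1)}{(n-k_j-p-1)(n-k_0-p-1)}\longrightarrow(k_j-k_0)\left\{\frac c{1-c}+\frac c{(1-c)^2}\right\}.
$$

Thus $\gamma$ is the expression in braces in A5. It is positive because $-\log(1-c)<c/(1-c)$.

*MAIC and HAIC.* It suffices to show that these differ from CAIC by bounded amounts. By (3.3), the eigenvalues of $\mathbf R_j$ are $p-r_j$ ones and $r_j$ numbers in $(0,1]$. Hence

$$
0\le\tilde\xi_1\le r_j,\qquad 0\le\tilde\xi_2\le r_j^2+r_j.
$$

Also $a_1\to1-c$, $a_2\to(1-c)^2$ and $n/(n-k_j-p-1)\to1/(1-c)$. So the correction in (2.3) is bounded.

Next, since $r_j\le p<m$, all eigenvalues of $\mathbf L_j-\mathbf I_p$ lie in $[-1,1]$, and $p-r_j$ of them equal $r_j/m$. Their absolute values therefore sum to at most $2r_j$, and so do their squares. Hence the correction in (2.2) is bounded too. This proves (2). $\square$

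### B.2. Proof of Theorem 5.1

By (3.4) and Lemma A.2,

$$
\operatorname{tr}\hat{\boldsymbol\Sigma}_\omega^{-1}\hat{\boldsymbol\Sigma}_j-\operatorname{tr}\hat{\boldsymbol\Sigma}_\omega^{-1}\hat{\boldsymbol\Sigma}_{j_0}
\xrightarrow{p}\frac{\operatorname{tr}\boldsymbol\Delta_j^*-(k_j-k_0)c}{1-c}.
$$

After division by $n$, the coefficient of the trace tends to $1$ in (1.3) and to $1-c$ in (2.4). In both cases the penalty contributes $2c(k_j-k_0)$. Hence (B.1) holds with

$$
\begin{aligned}
s_j&=\frac{\operatorname{tr}\boldsymbol\Delta_j^*}{1-c},&\gamma&=\frac{c(1-2c)}{1-c}&&\text{for }\mathrm C_p,\\
s_j&=\operatorname{tr}\boldsymbol\Delta_j^*,&\gamma&=c&&\text{for }\mathrm{MC}_p.
\end{aligned}
$$

The first $\gamma$ is positive for $0<c<1/2$, and the second for all $c\in(0,1)$. $\square$

### B.3. Proof of Theorem 6.1

Put $\mathbf M_j=(p\mathbf I_{r_j}+n\boldsymbol\Delta_j)/(n-p)$. Formulas (A.1) and (A.2) do not use A3, and (A.2) gives

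$$
\frac{\operatorname{Var}\|\boldsymbol z\|^2}{(\mathrm E\|\boldsymbol z\|^2)^2}\le\frac4p.
$$

Since $w/(n-p)\xrightarrow{p}1$, it follows that $\boldsymbol a'\mathbf K_j\boldsymbol a/\boldsymbol a'\mathbf M_j\boldsymbol a\xrightarrow{p}1$ along every nonrandom sequence of nonzero vectors $\boldsymbol a$. Taking $\boldsymbol a=\mathbf M_j^{-1/2}\boldsymbol b$ with $\boldsymbol b$ fixed and polarizing, we get $\mathbf M_j^{-1/2}\mathbf K_j\mathbf M_j^{-1/2}\xrightarrow{p}\mathbf I_{r_j}$.

Thus, for each $\varepsilon\in(0,1)$, with probability tending to one,

$$
(1-\varepsilon)\mathbf M_j\le\mathbf K_j\le(1+\varepsilon)\mathbf M_j
$$

in the nonnegative definite order. The same inequalities then hold with $\mathbf I_{r_j}+\mathbf K_j$ in place of $\mathbf K_j$ and $\mathbf I_{r_j}+\mathbf M_j=(\mathbf I_{r_j}+\boldsymbol\Delta_j)/(1-p/n)$ in place of $\mathbf M_j$. Consequently

$$
\begin{aligned}
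\log|\mathbf I_{r_j}+\mathbf K_j|&=\log|\mathbf I_{r_j}+\boldsymbol\Delta_j|-r_j\log(1-c)+\mathrm o_p(1),\\
\operatorname{tr}\mathbf K_j&=\{1+\mathrm o_p(1)\}\,\frac{cr_j+\operatorname{tr}\boldsymbol\Delta_j}{1-c}.
\end{aligned}
$$

The treatment of the penalties and corrections in B.1 and B.2 did not use A3. Let $s_{j,n}\ge0$ be $s_j$ with $\boldsymbol\Delta_j$ in place of $\boldsymbol\Delta_j^*$. Then, for each criterion,

$$
\frac1n\{T(j)-T(j_0)\}=\{1+\mathrm o_p(1)\}s_{j,n}+(k_j-k_0)\gamma+\mathrm o_p(1).
$$

The hypotheses give $\liminf s_{j,n}>(k_0-k_j)\gamma$ for every $j\in\mathcal F$ other than $j_0$. So the right side is positive with probability tending to one. $\square$

## References

[1] Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In *2nd International Symposium on Information Theory* (eds. B. N. Petrov and F. Csáki), 267–281, Akadémiai Kiadó, Budapest.

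[2] Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2023). KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230.

[3] Bai, Z., Fujikoshi, Y. and Hu, J. (2018). Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.

[4] Bedrick, E. J. and Tsai, C.-L. (1994). Model selection for multivariate regression in small samples. *Biometrics*, **50**, 226–231.

[5] Fujikoshi, Y., Sakurai, T. and Yanagihara, H. (2012). High-dimensional AIC and consistency properties of several criteria in multivariate linear regression. TR No. 12-14, Statistical Research Group, Hiroshima University.

[6] Fujikoshi, Y., Sakurai, T. and Yanagihara, H. (2014). Consistency of high-dimensional AIC-type and $C_p$-type criteria in multivariate linear regression. *J. Multivariate Anal.*, **123**, 184–200.

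[7] Fujikoshi, Y. and Satoh, K. (1997). Modified AIC and $C_p$ in multivariate linear regression. *Biometrika*, **84**, 707–716.

[8] Kono, H. and Kubokawa, T. (2022). Consistent Bayesian information criterion based on a mixture prior for possibly high-dimensional multivariate linear regression models. arXiv:2208.09157.

[9] Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics*, **15**, 661–675.

[10] Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley, New York.

[11] Oda, R. and Yanagihara, H. (2020). A fast and consistent variable selection method for high-dimensional multivariate linear regression with a large number of explanatory variables. *Electron. J. Statist.*, **14**, 1386–1412.

[12] Wakaki, H., Fujikoshi, Y. and Ulyanov, V. V. (2014). Asymptotic expansions of the distributions of MANOVA test statistics when the dimension is large. *Hiroshima Math. J.*, **44**, 247–259.

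[13] Wijsman, R. A. (1957). Random orthogonal transformations and their use in some classical distribution problems in multivariate analysis. *Ann. Math. Statist.*, **28**, 415–423.

[14] Yanagihara, H. (2015). Conditions for consistency of a log-likelihood-based information criterion in normal multivariate linear regression models under the violation of the normality assumption. *J. Japan Statist. Soc.*, **45**, 21–56.

[15] Yanagihara, H., Wakaki, H. and Fujikoshi, Y. (2015). A consistency property of the AIC for multivariate linear models when the dimension and the sample size are large. *Electron. J. Statist.*, **9**, 869–897.
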